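# Doubly Robust Estimation for the Logistic Partially Linear Model without Sparsity: Minimax Rates for Sub-Gaussian Designs with More Covariates than Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the conditional log odds ratio of a logistic partially linear model can be estimated when the nuisance coefficients are dense and the effective dimension $p$ is at least the sample size $n$. The design is sub-Gaussian, with a second moment matrix of bounded operator norm and trace at most $p$, and it satisfies an overlap condition. Its distribution and covariance are otherwise unknown. We require that one of two linear working models is correct, either for the baseline log odds or for the mean exposure among controls. We also require that the log odds ratio and the limiting coefficients of the first model have bounded Euclidean norm.

Let $\ell=\log n/\log(2p/n)$. The minimax root mean squared error is of exact order $(1+\ell)^{-1}$. It is of exact order $(1+\ell)^{-2}$ if the exposure coefficients also have bounded norm. If the design is well conditioned, it lies between $ce^{-C\ell}$ and $Ce^{-c\ell}$. In all three cases, uniformly consistent estimation is possible if and only if $p=n^{1+o(1)}$.

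One polynomial-time estimator attains all three upper bounds. It estimates the expansion of a population ridge path at infinite penalty and continues that path analytically to zero penalty. The lower bounds hold already in a conditional Gaussian model in which both working models are correct.

## 1 Introduction

We observe $n$ independent copies $D_i=(Y_i,A_i,X_i)$ of a binary response $Y$, a real exposure $A$ and covariates $X\in\mathbb R^d$, with

$$
\mathbb P(Y=1\mid A,X)=\operatorname{expit}\{\beta_0A+r_0(X)\}.\tag{1}
$$

The target is the conditional log odds ratio $\beta_0$, and the function $r_0$ is unknown. Tan (2019) showed that $\beta_0$ can be estimated from a correct model for either $r_0$ or $m_0(x)=\mathbb E(A\mid Y=0,X=x)$. Liu, Zhang and Zhou (2020) carried this double robustness to $d\gg n$. Their high dimensional (HD) theorem needs both limiting coefficient vectors to have $o(n^{1/2}/\log d)$ nonzero entries. Their machine learning theorem needs both nuisance functions to be estimated at rate $o(n^{-1/4})$.

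Neither condition holds when confounding is spread over more covariates than there are samples. Dense coefficients then cannot, in general, be estimated consistently. We ask whether $\beta_0$ can still be recovered without knowledge of the covariate distribution, and at what rate.

We answer this question for sub-Gaussian designs with overlap, replacing sparsity by bounds on Euclidean norms. Let $p\ge n$ bound the trace of the second moment matrix of $(A,X)$, whose operator norm is assumed bounded, and put

$$
\ell=\frac{\log n}{\log(2p/n)}.\tag{2}
$$

Suppose that at least one of the two linear working models is correct. The minimax root mean squared error is then as follows. Section 4 gives the exact assumptions.

| Restriction | Any $p\ge n$ | $n\le p=O(n)$ |
|---|---|---|
| $\beta_0$ and the outcome coefficients have bounded norm | $\asymp(1+\ell)^{-1}$ | $\asymp(\log n)^{-1}$ |
| First row, and the exposure coefficients have bounded norm | $\asymp(1+\ell)^{-2}$ | $\asymp(\log n)^{-2}$ |
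| First row, and the design is well conditioned | between $ce^{-C\ell}$ and $Ce^{-c\ell}$ | $n^{-\Theta(1)}$ |

Thus $\beta_0$ is consistently estimable at every fixed ratio $p/n$, and it is not when $p\ge n^{1+\epsilon}$. The first two rows need no lower bound on the eigenvalues of the covariate covariance. They also show that rate double robustness has a counterpart in this regime: each nuisance vector of bounded norm contributes one factor $(1+\ell)^{-1}$.

Earlier work on dense coefficients mostly restricts either the design or the dimension. Sur and Candès (2019) correct the logistic maximum likelihood estimator for Gaussian covariates. Celentano and Wainwright (2023) treat missing data with inconsistent nuisance estimates, for Gaussian covariates with known covariance. Chen, Liu and Mukherjee (2024) obtain root-$n$ inference for generalized linear models with $d\asymp n$. When $d>n$ they need a known covariance, and their non-Gaussian extension needs independent whitened coordinates and delocalized coefficients. For general designs, the jackknife of Lin et al. (2024) needs $n\gg d^{3/2}$. The higher order method of Chang and Kuchibhotla (2026) reaches $d\log^2(en)=o(n)$ for linear projection parameters. We know of no earlier estimator of $\beta_0$ that is consistent when $d>n$, the coefficients are dense, and the design is unknown and non-Gaussian.

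The closest work is Kong and Valiant (2018). They estimate the noise variance of a linear regression from fewer samples than covariates, using polynomial approximation of the inverse covariance and U-statistics indexed by paths. Their sample sizes, roughly $d^{1-\sqrt\epsilon}$ and $d^{1-1/\log(1/\epsilon)}$ for accuracy $\epsilon$, are the precedents for our second and third rows. They also give lower bounds, and Verzelen and Gassiat (2018) prove a related impossibility result for $d\ge n^{1+\epsilon}$. The logistic extension of Kong and Valiant assumes Gaussian covariates, which reduces the problem to a linear one.

Without Gaussianity that reduction is unavailable, and three new steps are needed.

1. We show that the solution of a nonlinear population ridge problem is analytic, near zero penalty, everywhere outside a cusp. This is why the nonlinearity costs only a constant factor.
2. We bound the variance of tree-indexed U-statistics of order up to a multiple of $\log n$, with no factorial loss. This gives sharp rates even when $p\asymp n$.
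3. We construct priors under which the marginal likelihood is an explicit Gaussian integral. This gives matching lower bounds for every $p\ge n$.

Section 2 introduces the score and its ridge path. Section 3 constructs the estimator, and Section 4 states the results. The main proofs are in the Appendix.

## 2 Calibrated score and its ridge path

Let $W=(A,X^\top)^\top$ and $\theta=(\beta,\gamma^\top)^\top$, and let $e_1$ be the first coordinate vector. We use the calibration loss of Tan (2020), a weighted form of which appears in the implementation of Liu, Zhang and Zhou (2020). Its population risk and score are

$$
\mathcal L(\theta)=\mathbb E\{Ye^{-W^\top\theta}+(1-Y)W^\top\theta\},\qquad
\nabla\mathcal L(\theta)=-\mathbb E\big[W\{Ye^{-W^\top\theta}-(1-Y)\}\big].\tag{3}
$$

The limiting nuisance coefficients $\bar\gamma$ and $\bar\alpha$ are defined by

$$
\mathbb E\big[X\{Ye^{-\beta_0A-X^\top\bar\gamma}-(1-Y)\}\big]=0,\qquad
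\mathbb E\big[Ye^{-\beta_0A-X^\top\bar\gamma}X(A-X^\top\bar\alpha)\big]=0.\tag{4}
$$

Write $\theta^*=(\beta_0,\bar\gamma^\top)^\top$. All expectations here are finite under the assumptions of Section 4.

**Proposition 1.** *If $r_0(x)=x^\top\bar\gamma$, or if $m_0(x)=x^\top\alpha_0$ for some $\alpha_0$, then $\nabla\mathcal L(\theta^*)=0$.*

*Proof.* Model (1) gives $\mathbb E(Ye^{-\beta_0A}\mid A,X)=e^{r_0(X)}\mathbb E(1-Y\mid A,X)$. Hence

$$
\nabla\mathcal L(\theta^*)=\mathbb E\big[(1-Y)\{1-e^{r_0(X)-X^\top\bar\gamma}\}W\big].
$$

This is zero in the first case. In the second case the $X$ block is zero by (4). Conditioning on $X$ and $Y=0$ shows that the first coordinate equals $\alpha_0^\top$ times the $X$ block. ∎

This is the double robustness of Tan (2019). As in entropy balancing (Zhao and Percival, 2017), a linear exposure model does not have to be fitted.

For $\lambda>0$, let $\theta(\lambda)$ minimize $\mathcal L(\theta)+\lambda\|\theta\|^2/2$, and put $\beta(\lambda)=e_1^\top\theta(\lambda)$. Set $a_0(Y)=2Y-1$ and $a_m(Y)=(-1)^mY$ for $m\ge1$. The stationarity equation is

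$$
\theta(\lambda)=-\frac1\lambda\nabla\mathcal L\{\theta(\lambda)\}
=\frac1\lambda\sum_{m\ge0}\frac1{m!}\mathbb E\big[a_m(Y)W\{W^\top\theta(\lambda)\}^m\big].\tag{5}
$$

Let $\mathcal T_k$ be the set of rooted trees with $k$ vertices in which the children of each vertex are ordered. Then $|\mathcal T_k|\le4^k$. For $\tau\in\mathcal T_k$, write $o$ for the root and $m_v$ for the number of children of $v$. Attach one observation to each vertex and define

$$
h_\tau\{(D_v)_{v\in\tau}\}=(e_1^\top W_o)\prod_{v}\frac{a_{m_v}(Y_v)}{m_v!}\prod_{\text{edges }uv}W_u^\top W_v .
$$

Lemma A1 shows that $\theta(\lambda)$ is a convergent power series in $1/\lambda$ for large $|\lambda|$. Matching powers in (5) gives

$$
\beta(\lambda)=\sum_{k\ge1}b_k\lambda^{-k},\qquad b_k=\sum_{\tau\in\mathcal T_k}\mathbb Eh_\tau,\tag{6}
$$

where the observations at different vertices are independent.

**Remark 1.** The exponential score matters here. It extends to all complex $\theta$, with bounds that do not depend on the dimension. The logistic likelihood score has poles at $W^\top\theta=\pm i\pi$, which unbounded covariates can reach.

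## 3 Method

Each $b_k$ has an unbiased estimator that uses no nuisance fit. We estimate the first few coefficients and extrapolate from $\lambda=\infty$ to $\lambda=0$.

### 3.1 Cross-fitted estimation of the path coefficients

Take disjoint folds $I_1,\dots,I_Q$, each of size $b=\lfloor n/Q\rfloor$. For a map $\varphi$ from the vertices of $\tau$ to $\{1,\dots,Q\}$, let $h_\tau(\varphi)$ be the average of $h_\tau$ as each $D_v$ ranges over the fold $I_{\varphi(v)}$. With $(Q)_k=Q!/(Q-k)!$, define

$$
U_\tau=\frac1{(Q)_k}\sum_{\varphi\text{ injective}}h_\tau(\varphi),\qquad
\widehat b_k=\sum_{\tau\in\mathcal T_k}U_\tau,\qquad 1\le k\le Q.\tag{7}
$$

Distinct folds are independent, so $\mathbb E\widehat b_k=b_k$. The use of high order U-statistics to remove nuisance bias goes back to Robins et al. (2008). Assigning vertices to distinct folds is the color-coding device of Alon, Yuster and Zwick (1995).

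### 3.2 Extrapolation to zero penalty

For a real polynomial $q(\lambda)=1+\sum_{k=1}^Qq_k\lambda^k$, our estimator is

$$
\widehat\beta=\sum_{k=1}^Qq_k\widehat b_k.\tag{8}
$$

By (6), its bias is an integral over a large circle:

$$
\mathbb E\widehat\beta-\beta_0=\frac1{2\pi i}\oint\{\beta(\lambda)-\beta_0\}\,q(\lambda)\frac{d\lambda}{\lambda}.\tag{9}
$$

We therefore want $q$ to be small wherever the path may be singular. For odd $m$, let $g_m$ be the polynomial of degree $(m-1)/2$ defined by

$$
g_m(\sinh^2w)=\frac{\sinh(mw)}{m\sinh w}.
$$

Given an integer $K$, let $J=\lfloor\log_3K\rfloor$ and $n_j=8\lceil K3^{-5j/4}\rceil$. We take

$$
q(\lambda)=\chi(\lambda)^{MK}\prod_{j=0}^Jg_{3^j}(\lambda)^{n_j}.\tag{10}
$$

The polynomial $\chi$ and the integer $M$ are constructed in Lemma A2. They depend only on the constant $B$ in the assumptions of Section 4. The degree of $q$ is at most $Q=C_1K$, for an integer $C_1$ depending only on $B$.

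Finally, we choose $K=\lfloor c_*\ell\rfloor$ for a small constant $c_*$. If $K$ is below a constant $K_0$, we set $\widehat\beta=0$. Both constants depend only on $B$.

**Remark 2.** The estimator uses $X$ only through inner products. It needs no pilot estimator and no matrix inverse. Appendix D computes it in $O(n^{3/2}d)$ arithmetic operations, given $q$.

## 4 Asymptotic analysis

Fix a constant $B\ge1$. Write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. Let $\Sigma=\mathbb EWW^\top$. The dimension $d$ is finite but otherwise arbitrary.

**Assumption REG (Design and overlap).** *The matrix $\Sigma$ is nonsingular, and:*

*(a) $\|v^\top W\|_{\psi_2}\le B(v^\top\Sigma v)^{1/2}$ for all $v$;*

*(b) $\|\Sigma\|\le B$ and $\operatorname{tr}\Sigma\le p$;*

*(c) $\mathbb E(YWW^\top)\succeq\Sigma/B$ and $\min_\alpha\mathbb E(A-X^\top\alpha)^2\ge1/B$.*

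**Assumption HD1 (One correct model and bounded outcome coefficients).** *The first equation of (4) has a solution with $\|\theta^*\|\le B$. Either $r_0(x)=x^\top\bar\gamma$, or $m_0$ is linear.*

**Assumption HD2 (Bounded exposure coefficients).** *$\|\bar\alpha\|\le B$.*

**Assumption HD3 (Well conditioned design).** *$\Sigma\succeq I/B$.*

Let $\mathcal P_1$ be the class of laws that satisfy (1), REG and HD1. Let $\mathcal P_2$ and $\mathcal P_3$ be the subclasses of $\mathcal P_1$ that satisfy HD2 and HD3, respectively.

**Remark 3.** Assumption REG does not require independent coordinates, even after whitening, and $X$ may contain an intercept. If the logistic linear model is correct, HD1 only bounds the norm of its coefficients, and no exposure model is needed. If $m_0(x)=x^\top\alpha_0$, then $\bar\alpha=\alpha_0$ and $r_0$ may be nonlinear. The norm bounds play the role that sparsity of the limiting coefficients plays in Liu, Zhang and Zhou (2020).

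### 4.1 Upper bounds

The following bounds are proved in Appendix A.

**Theorem 1.** *There are constants $c,C>0$, depending only on $B$, such that for all $n\ge2$ and $p\ge n$ the estimator of Section 3 satisfies*

$$
\{\mathbb E_P(\widehat\beta-\beta_0)^2\}^{1/2}\le
\begin{cases}
C(1+\ell)^{-1},&P\in\mathcal P_1,\\
C(1+\ell)^{-2},&P\in\mathcal P_2,\\
Ce^{-c\ell},&P\in\mathcal P_3.
\end{cases}
$$

The estimator uses $n$, $p$ and $B$. It does not need to know which working model is correct, or whether HD2 or HD3 holds.

**Remark 4.** For a binary exposure, a logistic model for $m_0$ is more natural than a linear one. Appendix C obtains the second and third bounds in that setting by changing the loss.

### 4.2 Lower bounds

Define the minimax risks

$$
\mathcal R_j=\inf_{\widetilde\beta}\sup_{P\in\mathcal P_j}\{\mathbb E_P(\widetilde\beta-\beta_0)^2\}^{1/2},\qquad j=1,2,3,
$$

where the infimum is over all estimators. The next theorem is proved in Appendix B.

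**Theorem 2.** *There are absolute constants $B_0,n_0,C_0,c,C>0$ such that, for $B\ge B_0$, $n\ge n_0$ and $p\ge n$,*

$$
\mathcal R_1\ge c(1+\ell)^{-1},\qquad\mathcal R_2\ge c(1+\ell)^{-2},\qquad\mathcal R_3\ge ce^{-C\ell}.
$$

*The bounds remain true when each class is restricted to laws with the following properties: $d=\lceil C_0p\rceil+1$; both $r_0$ and $m_0$ are linear; and, apart from an intercept, $(A,X)$ is Gaussian given $Y$, with a covariance that does not depend on $Y$.*

Since $\ell\to\infty$ exactly when $\log p/\log n\to1$, the two theorems give the following.

**Corollary 1.** *Fix $B\ge B_0$, and let $n\to\infty$ with $p\ge n$. Then $\mathcal R_1\asymp(1+\ell)^{-1}$ and $\mathcal R_2\asymp(1+\ell)^{-2}$. For each $j=1,2,3$, $\mathcal R_j\to0$ if and only if $\log p/\log n\to1$.*

**Remark 5.** The same conclusions hold in terms of the ordinary dimension. Indeed, $\operatorname{tr}\Sigma\le B(d+1)$, and Theorem 2 can be applied with $p=(d-1)/C_0$. So when $d\ge C_0n+1$, one may drop the trace condition and replace $p$ by $d$ in (2).

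**Remark 6.** The hard laws belong to the conditional Gaussian model that Liu, Zhang and Zhou (2020) use to explain their sparsity conditions. In $\mathcal P_1$ and $\mathcal P_2$, allowing a non-Gaussian design and one wrong working model therefore costs only a constant factor.

**Remark 7.** The results have several limits. The two constants in the exponent for $\mathcal P_3$ are not matched. The bound on $\|\bar\gamma\|$ is required even when only the exposure model is correct. Heavy-tailed designs are not covered. The constants in our construction are very large, so the estimator establishes what is attainable and is not proposed for moderate samples.

## References

Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *Journal of the ACM* 42, 844–856.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

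Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: novel debiasing methods for missing data models. arXiv preprint.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Ivanov, K. G. and Totik, V. (1990). Fast decreasing polynomials. *Constructive Approximation* 6, 1–20.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, 277–299. Springer.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

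Liu, M., Zhang, Y. and Zhou, D. (2020). Double/debiased machine learning for logistic partially linear model. arXiv preprint.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences* 116, 14516–14525.

Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. arXiv:1901.09138.

Tan, Z. (2020). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. *Biometrika* 107, 137–158.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 3683–3710.

Vuffray, M., Misra, S., Lokhov, A. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *Advances in Neural Information Processing Systems* 29.

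Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *Journal of Causal Inference* 5.

# Appendix

## A Proof of Theorem 1

In this section, constants depend only on $B$. Transposes of complex vectors are taken without conjugation, and norms of complex vectors are Hermitian.

### A.1 Analytic continuation of the ridge path

By REG(a) and (b), every real unit vector $v$ satisfies

$$
\mathbb Ee^{s|v^\top W|}\le2e^{Cs^2},\qquad s\ge1.\tag{A1}
$$

Hence $\mathcal L$ is entire. By Hölder's inequality, its first three derivatives have operator norm at most $C$ on the complex ball $\|\theta\|\le B+1$.

By convexity and Proposition 1, $\theta^*$ minimizes $\mathcal L$ over real vectors. It follows that $\|\theta(\lambda)\|\le\|\theta^*\|\le B$ for $\lambda>0$.

**Lemma A1.** *There are constants $R\ge2$ and $c_0,c_1>0$ such that, for every law in $\mathcal P_1$, the path has the following holomorphic continuations. Each is bounded by $C$ and agrees with the real path at the positive points of its domain.*

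*(a) $\beta(\lambda)$ continues to $|\lambda|>R^2/2$, where (6) holds.*

*(b) $\beta(z^2)$ continues to $\mathcal C=\{z:\operatorname{Re}z>0,\ |z|^3<c_0(\operatorname{Re}z)^2\}$. With $\rho=|z|/\operatorname{Re}z$, it satisfies*

$$
|\beta(z^2)-\beta_0|\le C|z|^\nu\rho^3\qquad\text{for }P\in\mathcal P_\nu,\quad\nu=1,2.\tag{A2}
$$

*(c) For each $t_1\in(0,1)$ there is $\eta\in(0,t_1)$, depending only on $B$ and $t_1$, such that $\beta(z^2)$ continues to a neighborhood of $\{t_1\le\operatorname{Re}z\le R,\ |\operatorname{Im}z|\le\eta\}$.*

*(d) If $P\in\mathcal P_3$, then $\beta(\lambda)$ continues to $|\lambda|<c_1$, with value $\beta_0$ at zero.*

*Proof.* In each part we solve $\nabla\mathcal L(\theta)+\lambda\theta=0$ by a contraction. The iterates are holomorphic in the parameter and converge uniformly, so the limit is holomorphic. For $\lambda>0$ the iterates are real, so the limit is the unique ridge minimizer.

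(a) If $R$ is large, $\theta\mapsto-\lambda^{-1}\nabla\mathcal L(\theta)$ is a contraction of the complex unit ball. Its fixed point is $O(1/|\lambda|)$, so it has an expansion $\sum_{k\ge1}\theta_k\lambda^{-k}$. Equation (5) gives

$$
\theta_k=\sum_{m\ge0}\frac1{m!}\sum_{\substack{k_1+\dots+k_m=k-1\\k_j\ge1}}\mathbb E\Big[a_m(Y)W\prod_{j=1}^mW^\top\theta_{k_j}\Big].
$$

Induction on $k$ yields (6).

(b) Let $H=\nabla^2\mathcal L(\theta^*)=\mathbb E(Ye^{-W^\top\theta^*}WW^\top)$. By REG and the Cauchy–Schwarz inequality,

$$
(v^\top\Sigma v/B)^2\le(v^\top Hv)\,\mathbb E\{e^{W^\top\theta^*}(v^\top W)^2\}\le C(v^\top Hv)(v^\top\Sigma v).
$$

So $H\succeq c\Sigma$. Consequently $Z=H^{-1/2}W$ has sub-Gaussian norm at most $C$ in every unit direction. By REG(c), also $(H^{-1})_{11}\le C(\Sigma^{-1})_{11}\le C$.

Put $u=H^{1/2}(\theta-\theta^*)$ and

$$
\mathcal N(u)=-\mathbb E\big[Ye^{-W^\top\theta^*}Z(e^{-Z^\top u}-1+Z^\top u)\big].
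$$

For complex $u$ with $\|u\|\le1$, Hölder's inequality gives $\|\nabla\mathcal N(u)\|\le C\|u\|$ and $\|\mathcal N(u)\|\le C\|u\|^2$. Since $\nabla\mathcal L(\theta^*)=0$, the ridge equation is equivalent to

$$
u=-\lambda H^{1/2}(H+\lambda)^{-1}\theta^*-H(H+\lambda)^{-1}\mathcal N(u).\tag{A3}
$$

Let $\lambda=z^2$ and $h\ge0$. Both factors of $h+z^2=(z+i\sqrt h)(z-i\sqrt h)$ have modulus at least $\operatorname{Re}z$. One of them has modulus at least $(h+|z|^2)^{1/2}$. Therefore

$$
\|H^{1/2}(H+\lambda)^{-1}\|\le\frac1{\operatorname{Re}z},\qquad
\|\lambda(H+\lambda)^{-1}\|\le\rho,\qquad
\|H(H+\lambda)^{-1}\|\le2\rho.
$$

The first term of (A3) thus has norm at most $B|z|\rho$. On $\mathcal C$ we have $|z|\rho^2<c_0$. For small $c_0$, the ball $\|u\|\le2B|z|\rho$ has radius at most one. On this ball the right side of (A3) has Lipschitz constant at most $C|z|\rho^2\le1/2$. Hence it has a fixed point in the ball, and

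$$
|\beta(z^2)-\beta_0|=|(H^{-1/2}e_1)^\top u|\le C|z|\rho.
$$

This proves boundedness and, since $\rho\ge1$, the case $\nu=1$ of (A2).

For $\nu=2$, the second equation of (4) shows that

$$
v:=H^{-1}e_1=(H^{-1})_{11}(1,-\bar\alpha^\top)^\top.
$$

So $\|v\|\le C$ under HD2. By (A3),

$$
\beta(z^2)-\beta_0=-\lambda v^\top H(H+\lambda)^{-1}\theta^*-(H^{-1/2}e_1)^\top H(H+\lambda)^{-1}\mathcal N(u).
$$

The two terms are at most $C|z|^2\rho$ and $C|z|^2\rho^3$ in modulus.

(c) Fix $\lambda_0\in[t_1^2,R^2]$, put $\theta_\circ=\theta(\lambda_0)$, and consider

$$
\Psi(\delta)=\delta-\{\nabla^2\mathcal L(\theta_\circ)+\lambda_0\}^{-1}\{\nabla\mathcal L(\theta_\circ+\delta)+\lambda(\theta_\circ+\delta)\}.
$$

For $\|\delta\|\le1$,

$$
\|\Psi(0)\|\le B|\lambda-\lambda_0|/t_1^2,\qquad
\|\nabla\Psi(\delta)\|\le(C\|\delta\|+|\lambda-\lambda_0|)/t_1^2.
$$

So $\Psi$ contracts a small ball whenever $\lambda$ lies in a disc about $\lambda_0$. The radius of the disc depends only on $B$ and $t_1$, and we take it below $t_1^2$. Two such discs that overlap share a positive interval, so their solutions agree on the overlap. It remains to note that $|z^2-(\operatorname{Re}z)^2|\le3R\eta$ on the rectangle, and to take $\eta$ small.

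(d) Now $H\succeq cI$. For $|\lambda|\le c/2$, the first term of (A3) has norm at most $C|\lambda|$, and $\|H(H+\lambda)^{-1}\|\le2$. The contraction in (b) therefore works on a disc of constant radius. It gives $u=0$ at $\lambda=0$. ∎

### A.2 The extrapolating polynomial

Fix $t_1>0$ such that

$$
t_1\le200^{-12},\qquad8t_1^{1/3}<c_0,\qquad4t_1^2<c_1.
$$

Take $\eta$ from Lemma A1(c), and put $K_0=\lceil2/t_1\rceil$. For $K\ge K_0$ define

$$
x(t)=K^{-1}+|t|^{4/3},\qquad\Gamma=\{x(t)+it:|t|\le t_1\}.
$$

Note that $x(t)<t_1$ on this curve. The product in (10) is a fast decreasing polynomial in the sense of Ivanov and Totik (1990). We prove the bounds we need directly.

**Lemma A2.** *The real polynomial $\chi$ and the integer $M$ can be chosen so that, for all $K\ge K_0$, the polynomial (10) satisfies $q(0)=1$, $|q_k|\le C^K$ for all $k$, and*

$$
|q(z^2)|\le C(K|z|)^{-8}\quad\text{for }z\in\Gamma,\tag{A4}
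$$

$$
|q(z^2)|\le2^{-K}\quad\text{for }|z|\le R,\ |\operatorname{Im}z|\ge\eta.\tag{A5}
$$

*Proof.* Consider the compact sets

$$
E_1=\{|\lambda|\le R^2:\operatorname{dist}(\lambda,[0,\infty))\ge\eta^2\},\qquad
E_2=\{|\lambda|\le R^2:\operatorname{Re}\lambda\le-|\lambda|/2\}.
$$

Neither meets $(0,\infty)$. So $\epsilon=\eta^2/3$ lies in the unbounded component of the complement of $E_1\cup E_2$. Runge's theorem gives a polynomial $\chi_1$ within $1/(6R^2)$ of $(\epsilon-\lambda)^{-1}$ on $E_1\cup E_2$. By conjugation symmetry we may take its coefficients real.

Set $\chi(\lambda)=1+\lambda\chi_1(\lambda)$. On $E_1\cup E_2$,

$$
|\chi(\lambda)|\le\frac{\epsilon}{|\epsilon-\lambda|}+\frac{|\lambda|}{6R^2}.
$$

On $E_1$ this is at most $1/2$. On $E_2$ it is at most one, because $\epsilon/|\epsilon-\lambda|\le1-|\lambda|/(2\epsilon+R^2)$.

Write $G=\prod_jg_{3^j}^{n_j}$. The exponents satisfy $\sum_jn_j3^j\le50K$. For $z=\sinh w$ we have

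$$
|g_m(z^2)|\le e^{m|\operatorname{Re}w|}\min\{1,(m|z|)^{-1}\}.\tag{A6}
$$

The second bound in the minimum follows from the definition of $g_m$. The first follows by writing $\sinh(mw)/\sinh w$ as a sum of $m$ exponentials.

Since $e^{|\operatorname{Re}w|}\le2|z|+1$, we get $|G(z^2)|\le(2R+1)^{50K}$ for $|z|\le R$. Choose $M$ with $(2R+1)^{50}2^{-M}\le1/2$. If $|\operatorname{Im}z|\ge\eta$, then $|z^2-s^2|\ge\eta^2$ for all real $s$. So $z^2\in E_1$ for the points in (A5), which proves (A5).

Now let $z=x(t)+it\in\Gamma$. The principal branch of $\operatorname{arcsinh}$ preserves the imaginary axis on $|z|\le1/2$, and its derivative is at most 2 in modulus there. Thus $|\operatorname{Re}w|\le2x(t)$. The exponential factors in (A6) contribute to $|G(z^2)|$ at most

$$
e^{100Kx(t)}=e^{100}\exp(100K|t|^{4/3})\le e^{100}\exp(K|z|^{5/4}/2).\tag{A7}
$$

If $|z|<27/K$, this is bounded by a constant. Otherwise there is $j<J$ with $3\le3^j|z|<9$. For this $j$, the minimum in (A6) contributes at most

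$$
3^{-n_j}\le\exp\{-8K(|z|/9)^{5/4}\}\le\exp(-K|z|^{5/4}/2),
$$

which cancels the growth in (A7). In either case, the minimum for $j=J$ contributes at most $\{3/(K|z|)\}^8$. Hence $|G(z^2)|\le C(K|z|)^{-8}$.

If $|t|\ge2x(t)$, then $z^2\in E_2$ and $|\chi(z^2)|\le1$. Otherwise $|z|\le5/K$, and $|\chi(z^2)|^{MK}\le(1+C/K^2)^{MK}\le C$. This proves (A4).

Finally, $|q|\le C^K$ on the unit circle, which bounds the coefficients. ∎

### A.3 The bias

Substitute $\lambda=z^2$ in (9). This gives

$$
\mathbb E\widehat\beta-\beta_0=\frac1{\pi i}\int f(z)\,dz,\qquad f(z)=\frac{\{\beta(z^2)-\beta_0\}q(z^2)}{z},
$$

where the integral runs along the right semicircle from $-iR$ to $iR$. Consider the regions

$$
\mathcal Z_1=\{x+it:|t|\le t_1,\ x(t)\le x\le t_1\},\qquad
\mathcal Z_2=\{z:\operatorname{Re}z\ge t_1,\ |\operatorname{Im}z|\le\eta,\ |z|\le R\}.
$$

On $\mathcal Z_1$ we have $|z|^3\le4(x^3+|t|^3)\le8t_1^{1/3}x^2$, so $\mathcal Z_1\subset\mathcal C$. The two regions meet in a segment through $t_1$, and $\mathcal Z_2$ meets the semicircle in an arc through $R$. By the identity theorem, the continuations in Lemma A1 agree near this segment and this arc.

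By Cauchy's theorem, we may replace that arc by the rest of the boundary of $\mathcal Z_1\cup\mathcal Z_2$. The new contour consists of $\Gamma$ and of pieces of bounded total length on which $|z|\le R$ and $|\operatorname{Im}z|\ge\eta$. By (A5), these other pieces contribute at most $C2^{-K}$.

On $\Gamma$ we have $1\le\rho\le K|z|$ and $|dz|\le2\,dt$. For $P\in\mathcal P_\nu$ with $\nu=1,2$, the bounds (A2) and (A4) give

$$
|f(z)|\le CK^{1-\nu}(K|z|)^{-4}\le CK^{1-\nu}(1+K^2t^2)^{-2}.
$$

Integrating over $t$ yields

$$
|\mathbb E\widehat\beta-\beta_0|\le CK^{-\nu},\qquad P\in\mathcal P_\nu,\quad\nu=1,2.\tag{A8}
$$

For $P\in\mathcal P_3$, Lemma A1(d) shows that $f$ is odd and holomorphic on $|z|\le2t_1$. This disc contains $\mathcal Z_1$, on which the continuations in (b) and (d) agree. Replace $\Gamma$ by the polygonal path through

$$
x(t_1)-it_1,\quad-it_1,\quad it_1,\quad x(t_1)+it_1.
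$$

The vertical segment contributes zero because $f$ is odd. The bound (A5) applies on the two horizontal segments. Hence

$$
|\mathbb E\widehat\beta-\beta_0|\le C2^{-K},\qquad P\in\mathcal P_3.\tag{A9}
$$

### A.4 The variance

For a random vector or matrix $V$, write $\|V\|_{L^r}=(\mathbb E\|V\|^r)^{1/r}$.

**Lemma A3.** *There are $c,C>0$ such that, if $k\le Q\le c\log n$ and $p\ge n$, every $\tau\in\mathcal T_k$ satisfies*

$$
\operatorname{Var}(U_\tau)\le n^{-1}(Cp/n)^Q.
$$

*Proof.* We first record two bounds.

We use the matrix deviation inequality of Liaw et al. (2017), in the following form. Let $\mathbf Z$ have $n$ independent isotropic rows with sub-Gaussian norm at most $B$. Let $T$ be a bounded set with Gaussian width $w(T)$ and radius $\operatorname{rad}(T)$. Then, with probability at least $1-2e^{-s^2}$,

$$
\sup_{v\in T}\big|\|\mathbf Zv\|-\sqrt n\|v\|\big|\le C\{w(T)+s\operatorname{rad}(T)\}.
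$$

Apply this to the rows $\Sigma^{-1/2}W_i$ and to $T=\{\Sigma^{1/2}v:\|v\|\le1\}$, whose width is at most $\sqrt p$. The matrix $\mathbf W$ with rows $W_i^\top$ then satisfies

$$
\|\mathbf W\|_{L^{4Q}}\le C\sqrt p.\tag{A10}
$$

Next, fix unit vectors $v_1,\dots,v_m$ and put $\xi_i=m^{-1}\sum_s|W_i^\top v_s|$. The arithmetic–geometric mean inequality gives

$$
\frac1{m!}\prod_s|W_i^\top v_s|\le\frac{\xi_i^m}{m!}\le e^{\xi_i}.
$$

By Jensen's inequality, $\xi_i$ satisfies the bound (A1). The Marcinkiewicz–Zygmund inequality then gives

$$
\Big\|b^{-1}\sum_{i\in I_j}e^{2\xi_i}\Big\|_{L^{2Q}}\le C+C(Q/b)^{1/2}e^{CQ}.
$$

This is bounded when $Q\le c\log n$ and $c$ is small. So, uniformly in $m\ge0$,

$$
\bigg\|\Big\{b^{-1}\sum_{i\in I_j}\frac{\prod_s(W_i^\top v_s)^2}{(m!)^2}\Big\}^{1/2}\bigg\|_{L^{4Q}}\le C.\tag{A11}
$$

*Step 1: isolate one observation.* For $i\in I_l$, the terms of $U_\tau$ that involve $D_i$ sum to

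$$
\frac1{b\,(Q)_k}\sum_{v_0\in\tau}F_{v_0}(D_i).
$$

Here $F_{v_0}(D_i)$ places $D_i$ at the vertex $v_0$. It sums the fold averages of $h_\tau$ over all injective assignments of the other vertices to $S_0=\{1,\dots,Q\}\setminus\{l\}$. The Efron–Stein inequality gives

$$
\operatorname{Var}(U_\tau)\le\frac{Qb\,k^2}{b^2(Q)_k^2}\max_{i,v_0}\mathbb EF_{v_0}(D_i)^2.\tag{A12}
$$

*Step 2: relax injectivity.* Attach a dummy leaf to the original root, to represent the factor $e_1^\top W_o$. Every original vertex $v$ now has $m_v+1$ neighbors. Re-root the tree at $v_0$, and let $\operatorname{ch}(v)$ denote the new children of $v$. Then $|\operatorname{ch}(v)|=m_v$ for every original vertex $v\ne v_0$.

Fix signs $\varepsilon\in\{-1,1\}^Q$. For $S\subseteq S_0$, set $V^S=e_1$ at the dummy leaf. At the other vertices $v\ne v_0$, define recursively

$$
V_v^S=\frac1{Qb}\sum_{j\in S}\varepsilon_j\sum_{i'\in I_j}W_{i'}\frac{a_{m_v}(Y_{i'})}{m_v!}\prod_{u\in\operatorname{ch}(v)}W_{i'}^\top V_u^{S\setminus\{j\}}.
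$$

Put

$$
\widetilde F(\varepsilon)=Q^{k-1}\frac{a_{m_{v_0}}(Y_i)}{m_{v_0}!}\prod_{u\in\operatorname{ch}(v_0)}W_i^\top V_u^{S_0}.
$$

When expanded, $\widetilde F(\varepsilon)$ is a sum over the assignments $\varphi$ that are injective along every path leaving $v_0$. Each assignment carries the weight $\prod_{v\ne v_0}\varepsilon_{\varphi(v)}$. This weight is a Walsh character of degree $k-1$ exactly when $\varphi$ is injective on all $k-1$ vertices. So $F_{v_0}(D_i)$ is the sum of the Walsh coefficients of $\widetilde F$ of degree $k-1$. Hence

$$
\|F_{v_0}(D_i)\|_{L^2}\le2^Q\max_\varepsilon\|\widetilde F(\varepsilon)\|_{L^2}.\tag{A13}
$$

*Step 3: bound the recursion.* Let $k_v$ be the number of original vertices in the subtree at $v$. We claim that

$$
\|V_v^S\|_{L^{2Q/k_v}}\le(C\sqrt{p/n})^{k_v}\qquad\text{for all }S\subseteq S_0.\tag{A14}
$$

At the dummy leaf this reads $\|e_1\|\le1$. At any other vertex,

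$$
\|V_v^S\|\le\frac{\|\mathbf W\|}{\sqrt{Qb}}\Big(\frac1Q\sum_{j\in S}\Lambda_j^2\Big)^{1/2},\qquad
\Lambda_j^2=\frac1b\sum_{i'\in I_j}\frac{\prod_{u\in\operatorname{ch}(v)}(W_{i'}^\top V_u^{S\setminus\{j\}})^2}{(m_v!)^2}.
$$

Let $r=4Q/(2k_v-1)$, so that $2\le r\le4Q$. The vectors $V_u^{S\setminus\{j\}}$ are independent of the fold $I_j$. Condition on them and apply (A11). Then apply Hölder's inequality, which is allowed because $\sum_uk_u/(2Q)=(k_v-1)/(2Q)\le1/r$. This gives

$$
\|\Lambda_j\|_{L^r}\le C\prod_{u\in\operatorname{ch}(v)}\|V_u^{S\setminus\{j\}}\|_{L^{2Q/k_u}}.
$$

Now use Minkowski's inequality over $j$. Then use (A10), $Qb\ge n/2$, and Hölder's inequality with $1/(4Q)+1/r=k_v/(2Q)$. Each vertex contributes one factor $C\sqrt{p/n}$, which proves (A14) by induction.

*Step 4: the root.* The observation $D_i$ is independent of all the vectors $V_u^{S_0}$. The root has $m_{v_0}+1\le k$ children. The arithmetic–geometric mean bound, (A1) and (A14) give

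$$
\|\widetilde F(\varepsilon)\|_{L^2}\le CkQ^{k-1}(C\sqrt{p/n})^{k-1}.
$$

Substitute this into (A13) and (A12). Since $Q^k/(Q)_k\le Q^Q/Q!\le e^Q$ and $Qb\ge n/2$, the lemma follows. ∎

### A.5 Completion of the proof

Recall that $Q=C_1K$, $|q_k|\le C^K$ and $|\mathcal T_k|\le4^k$. Lemma A3 and Minkowski's inequality give

$$
\operatorname{Var}(\widehat\beta)\le n^{-1}(C_2p/n)^Q
$$

for a constant $C_2\ge3$. By (2), we can choose $c_*$ so small that $K=\lfloor c_*\ell\rfloor$ satisfies both $Q\le c\log n$ and $(C_2p/n)^Q\le n^{1/2}$. The standard deviation of $\widehat\beta$ is then at most $n^{-1/4}\le2^{-\ell/4}$.

If $K\ge K_0$, then $K\ge c(1+\ell)$, and (A8) and (A9) finish the proof. If $K<K_0$, then $\ell$ is bounded, and the estimator $\widehat\beta=0$ has error at most $B$. ∎

## B Proof of Theorem 2

We construct two priors, with $\beta_0=-\Delta$ and $\beta_0=\Delta$, whose mixture laws are close in total variation. Moment matching of this kind is standard (Cai and Low, 2011). Verzelen and Gassiat (2018) and Kong and Valiant (2018) also exploit an unknown covariance spectrum. Here we weight the prior by the normalizing constant of the model, which makes the marginal likelihood explicit.

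All constants in this section are absolute. Let $N=\lceil C_0p\rceil$, with $C_0$ chosen below, and let $k=\lceil4\ell\rceil+1$. For large $n$ we have $2\le k\le n$.

### B.1 Matching moments

For nodes $0<\sigma_1<\dots<\sigma_k\le1$, let $d_j$ be the value at zero of the $j$th Lagrange basis polynomial. Then $d_j$ has sign $(-1)^{j-1}$, and

$$
\sum_jd_jP(\sigma_j)=P(0)\qquad\text{for every polynomial }P\text{ of degree less than }k.\tag{B1}
$$

Put $c_j=\Delta d_j/\sigma_j$. We choose the nodes, the number $\Delta$, and vectors $u,w\in\mathbb R^k$ so that

$$
u_jw_j=c_j,\qquad\|u\|^2\le\frac1{36},\qquad\sum_jw_j^2\sigma_j\le\frac1{36}.\tag{B2}
$$

For $\mathcal P_1$ and $\mathcal P_2$, take $\sigma_j=\sin^2\{(2j-1)\pi/(4k-2)\}$. Apply (B1) to the polynomial defined by $P(\sin^2\vartheta)=\sin\{(2k-1)\vartheta\}/\sin\vartheta$. Since $\sqrt{\sigma_1}\ge1/(2k-1)$, we obtain

$$
\sum_j\frac{|d_j|}{\sqrt{\sigma_j}}=2k-1,\qquad\sum_j\frac{|d_j|}{\sigma_j}\le(2k-1)^2.
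$$

For $\mathcal P_3$, take $\sigma_j=[3-\cos\{\pi(j-1)/(k-1)\}]/4\in[1/2,1]$. Apply (B1) to $T_{k-1}(3-4\sigma)$, where $T_{k-1}$ is the Chebyshev polynomial. This gives $\sum_j|d_j|=T_{k-1}(3)\le6^{k-1}$.

Now choose $\Delta$ and $w$ as follows, and put $u_j=c_j/w_j$.

- For $\mathcal P_1$: $\Delta=1/\{36(2k-1)\}$ and $w_j=|c_j|^{1/2}\sigma_j^{-1/4}$.
- For $\mathcal P_2$: $\Delta=1/\{36(2k-1)^2\}$ and $w_j=|c_j|^{1/2}$.
- For $\mathcal P_3$: $\Delta=6^{-k}/12$ and $w_j=|c_j|^{1/2}$.

Each choice satisfies (B2). In the last two cases we also have $\|w\|\le1/6$.

### B.2 The laws

Let $\omega_j=1/\sigma_j-1\ge0$. For a matrix $F=(f_1,\dots,f_k)\in\mathbb R^{N\times k}$ of rank $k$ with $\|F\|\le3$, set

$$
\Omega=I+\sum_j\omega_jf_jf_j^\top,\qquad\gamma_\pm=\pm Fu,\qquad\alpha=Fw,\qquad\beta_\pm=\mp\Delta.
$$

Write $\tilde y=y-1/2$. Let $P_{\pm,F}$ be the law of $(Y,A,X^\circ)$ on $\{0,1\}\times\mathbb R\times\mathbb R^N$ with density

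$$
Z_\pm(F)^{-1}\exp\Big\{\beta_\pm a\tilde y+\tilde y\,x^\top\gamma_\pm+a\,x^\top\alpha-\frac{a^2}2-\frac{x^\top\Omega x}2\Big\}.\tag{B3}
$$

The observed covariate is $X=(1,X^{\circ\top}/\sqrt{8C_0})^\top$.

We check that (B3) is a density and that the law belongs to the required class. Since $\|x\|^2\ge\|F^\top x\|^2/9$,

$$
x^\top\Omega x\ge\frac19\sum_j\frac{(f_j^\top x)^2}{\sigma_j}.
$$

By (B2) and the Cauchy–Schwarz inequality, $(x^\top\alpha)^2\le x^\top\Omega x/4$. So the precision matrix of $(A,X^\circ)$ given $Y$ lies between $\frac12\operatorname{diag}(1,\Omega)$ and $\frac32\operatorname{diag}(1,\Omega)$.

Let $V\preceq2I$ be the inverse of this precision matrix. Let $\zeta=(\beta_\pm,\gamma_\pm^\top)^\top$, so that $\|\zeta\|\le1$. Then $Y$ is Bernoulli$(1/2)$ by symmetry, and

$$
(A,X^\circ)\mid Y\sim N\{(Y-1/2)V\zeta,\,V\}.
$$

Model (1) holds with

$$
\beta_0=\beta_\pm,\qquad r_0=X^{\circ\top}\gamma_\pm,\qquad m_0=X^{\circ\top}\alpha-\beta_\pm/2.
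$$

Any linear form in $W$ can be written as $v_0+(2Y-1)\mu+sG$. Here $G$ is standard normal and independent of $Y$, and $\mu^2\le s^2/2$. The form has three properties.

- Its second moment lies between $v_0^2+s^2$ and $v_0^2+3s^2/2$.
- Its sub-Gaussian norm is at most $C(v_0^2+s^2)^{1/2}$.
- The event $Y=1$ contributes $\{(v_0+\mu)^2+s^2\}/2$ to its second moment, which is at least one fifth of the total.

Also $\operatorname{Var}(A\mid X,Y)=1$, $\|\Sigma\|\le3$, and $\operatorname{tr}\Sigma\le4+3N/(8C_0)\le p$ for large $n$. Finally, $\|\theta^*\|\le\sqrt{8C_0}$. So REG and HD1 hold with an absolute constant $B_0$.

In the second case $\|\alpha\|\le1/2$, which gives HD2. In the third case $\omega_j\le1$. Hence $\Omega\preceq10I$, $V\succeq I/15$ and $\Sigma\succeq I/(120C_0)$, which gives HD3.

### B.3 A typical event

Let $\mathbf X$ be the $n\times N$ matrix with rows $X_i^{\circ\top}$. Let $\mathbf A=(A_i)_{i\le n}$, $\widetilde{\mathbf Y}=(Y_i-1/2)_{i\le n}$ and $S=\mathbf X\mathbf X^\top/N$.

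Under any $P_{\pm,F}$, the projection of $X^\circ$ onto the orthogonal complement of the range of $F$ is standard normal in $N-k$ dimensions. Given $Y$, the remaining $k$ coordinates and $A$ are Gaussian with bounded mean vector and covariance.

The singular values of an $n\times m$ standard Gaussian matrix with $m\ge n$ lie in $[\sqrt m-2\sqrt n,\sqrt m+2\sqrt n]$ with probability at least $1-2e^{-n/2}$. So, with probability at least $1-Ce^{-cn}$, the first block contributes $NI+O(\sqrt{nN})$ to $\mathbf X\mathbf X^\top$ in operator norm. The second block contributes $O(n)$, because $k\le n$. Thus there is an absolute constant $C_3\ge1$ such that

$$
\mathcal E=\{\|S-I\|\le C_3\sqrt{n/N},\ \|\mathbf A\|^2\le C_3n\}
$$

has probability at least $1-Ce^{-cn}$ under every $P_{\pm,F}^{\otimes n}$, provided $N\ge2n$. Fix $C_0=16C_3^2$. On $\mathcal E$ we then have $\|S-I\|\le\frac14\sqrt{n/p}$.

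### B.4 The marginal likelihood

Let $\Phi$ be the law of an $N\times k$ matrix with independent $N(0,1/N)$ entries. Define the priors

$$
\Pi_\pm(dF)\propto Z_\pm(F)^n\,\mathbf 1\{\|F\|\le3\}\,\Phi(dF).
$$

They are proper, since $Z_\pm(F)$ is bounded on $\{\|F\|\le3\}$. The factor $Z_\pm(F)^n$ cancels the normalizing constants in the likelihood. So the mixture law $\mathbb M_\pm=\int P_{\pm,F}^{\otimes n}\,\Pi_\pm(dF)$ has density proportional to

$$
L_\pm=e^{\beta_\pm\widetilde{\mathbf Y}^\top\mathbf A-\|\mathbf A\|^2/2-\operatorname{tr}(\mathbf X\mathbf X^\top)/2}
\int_{\|F\|\le3}\prod_{j=1}^ke^{s_{j,\pm}^\top\mathbf Xf_j-\omega_j\|\mathbf Xf_j\|^2/2}\,\Phi(dF),
$$

where $s_{j,\pm}=\pm u_j\widetilde{\mathbf Y}+w_j\mathbf A$.

Without the restriction on $F$, the integral factorizes over $j$. Under $\Phi$ we have $\mathbf Xf_j\sim N(0,S)$, so the $j$th factor is

$$
\det(I+\omega_jS)^{-1/2}\exp\Big\{\frac12s_{j,\pm}^\top S(I+\omega_jS)^{-1}s_{j,\pm}\Big\}.
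$$

Only the cross term between $\widetilde{\mathbf Y}$ and $\mathbf A$ depends on the sign. Hence

$$
L_\pm=L_\circ\,\pi_\pm\exp\big[\pm\widetilde{\mathbf Y}^\top\{\psi(S)-\Delta I\}\mathbf A\big],\qquad
\psi(x)=\sum_j\frac{c_jx}{1+\omega_jx}.\tag{B4}
$$

Here $L_\circ$ is a positive function of the data that does not depend on the sign. The number $\pi_\pm$ is the probability that $\|F\|\le3$ when the columns of $F$ are independent Gaussian vectors with means and covariances

$$
\mu_j=N^{-1}\mathbf X^\top(I+\omega_jS)^{-1}s_{j,\pm},\qquad(NI+\omega_j\mathbf X^\top\mathbf X)^{-1}\preceq I/N.
$$

We show that the last two factors of $L_\pm$ in (B4) are close to one on $\mathcal E$.

*The truncation.* On $\mathcal E$ we have $\|\mathbf X\|^2\le2N$ and $\|(I+\omega_jS)^{-1}\|\le2\sigma_j$. By (B2),

$$
\sum_j\|\mu_j\|^2\le\frac8N\sum_j\sigma_j^2\|s_{j,\pm}\|^2\le\frac{(1+C_3)n}{N}\le1.
$$

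By Anderson's inequality, the centered matrix has operator norm at most 2 with probability at least $\Phi(\|F\|\le2)$. Since $k\le N/4$, this probability is at least $1-e^{-N/8}$. Thus $\pi_\pm\ge1-e^{-N/8}$.

*The exponent.* Let $x$ be an eigenvalue of $S$ and put $y=1-1/x$. On $\mathcal E$ we have $|y|\le\frac12\sqrt{n/p}$. Since $x/(1+\omega_jx)=\sigma_j/(1-\sigma_jy)$, identity (B1) gives

$$
\psi(x)=\Delta\sum_j\frac{d_j}{1-\sigma_jy}=\Delta+\Delta\sum_j\frac{d_j(\sigma_jy)^k}{1-\sigma_jy}.
$$

By (B2), $\Delta\sum_j|d_j|=\sum_j|c_j|\sigma_j\le1/36$. Therefore

$$
|\psi(x)-\Delta|\le|y|^k\le(2p/n)^{-k/2}\le n^{-2}.
$$

Since $\|\widetilde{\mathbf Y}\|\|\mathbf A\|\le Cn$ on $\mathcal E$, the exponent in (B4) is $O(1/n)$.

### B.5 Completion of the proof

We have shown that $L_+/L_-=1+O(1/n)$ uniformly on $\mathcal E$. So the conditional laws of $\mathbb M_+$ and $\mathbb M_-$ given $\mathcal E$ are within $O(1/n)$ in total variation. Both mixtures give $\mathcal E$ probability at least $1-Ce^{-cn}$. Hence $\operatorname{TV}(\mathbb M_+,\mathbb M_-)\le1/2$ for $n\ge n_0$, uniformly in $p\ge n$.

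For any estimator $\widetilde\beta$,

$$
\mathbb E_{\mathbb M_+}|\widetilde\beta+\Delta|+\mathbb E_{\mathbb M_-}|\widetilde\beta-\Delta|\ge2\Delta\{1-\operatorname{TV}(\mathbb M_+,\mathbb M_-)\}\ge\Delta.
$$

So the minimax risk is at least $\Delta/2$. Since $k\le4\ell+2$, the three values of $\Delta$ in Section B.1 give the three bounds. ∎

## C Binary exposure with a logistic working model

Let $A\in\{0,1\}$, and put $\widetilde A=A-1/2$ and $\widetilde Y=Y-1/2$. Redefine

$$
W=(\widetilde A\widetilde Y,\ \widetilde YX^\top,\ \widetilde AX^\top)^\top,\qquad
\theta=(\beta,\gamma^\top,\alpha^\top)^\top,\qquad
\mathcal L(\theta)=\mathbb Ee^{-W^\top\theta}.
$$

This is a two-node form of the interaction screening loss of Vuffray et al. (2016). It has the form (3) with the multiplier $Y$ replaced by 1. The estimator of Section 3 therefore applies, with $a_m=(-1)^m$ for all $m\ge0$.

**Proposition C1.** *Assume (1). Assume that this $W$ has a nonsingular $\Sigma$ and satisfies REG(a) and (b), with $p\ge n\ge2$. Suppose that $\theta^*=(\beta_0,\bar\gamma^\top,\bar\alpha^\top)^\top$ has norm at most $B$, and that the $\gamma$ and $\alpha$ blocks of $\nabla\mathcal L(\theta^*)$ vanish. Suppose also that*

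$$
r_0(x)+\beta_0/2=x^\top\bar\gamma\qquad\text{or}\qquad\operatorname{logit}m_0(x)+\beta_0/2=x^\top\bar\alpha.
$$

*Then the root mean squared error of $\widehat\beta$ is at most $C(1+\ell)^{-2}$. It is at most $Ce^{-c\ell}$ if also $\Sigma\succeq I/B$.*

*Proof.* Let

$$
\delta_r=r_0(X)+\beta_0/2-X^\top\bar\gamma,\qquad\delta_m=\operatorname{logit}m_0(X)+\beta_0/2-X^\top\bar\alpha.
$$

By (1), $\mathbb P(A=a,Y=y\mid X)e^{-W^\top\theta^*}$ is a product of a function of $a$ and a function of $y$. These two functions are proportional to $e^{\tilde a\delta_m}$ and $e^{\tilde y\delta_r}$, with the first read as a point mass when $m_0(X)\in\{0,1\}$. By assumption one of them is constant. So $\mathbb E(\widetilde A\widetilde Ye^{-W^\top\theta^*}\mid X)=0$, and $\nabla\mathcal L(\theta^*)=0$.

The first condition of REG(c) is automatic when the multiplier is 1. So $H\succeq c\Sigma$, as in Lemma A1. Since $\widetilde A^2=\widetilde Y^2=1/4$, the off-diagonal entries in the first column of $H$ are multiples of entries of $\nabla\mathcal L(\theta^*)$. They therefore vanish, and $He_1=H_{11}e_1$ with $H_{11}\ge c\Sigma_{11}=c/16$.

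It follows that $\|H^{-1/2}e_1\|$ and $\|H^{-1}e_1\|$ are bounded. Appendix A uses the second condition of REG(c), and HD2, only to obtain these two bounds. The rest of its proof applies unchanged. ∎

## D Numerical implementation

The sums over trees need not be formed. For nonempty $S\subseteq\{1,\dots,Q\}$, define vectors $\theta_S$ and scalars $E_S(i)$ in order of increasing $|S|$. Start from $E_\emptyset(i)=1$ and set

$$
\theta_S=\sum_{j\in S}\frac1b\sum_{i\in I_j}W_i\big[Y_iE_{S\setminus\{j\}}(i)-(1-Y_i)\mathbf 1\{S=\{j\}\}\big],
$$

$$
E_S(i)=-\sum_{T\subseteq S,\ \min S\in T}(W_i^\top\theta_T)\,E_{S\setminus T}(i).
$$

Then $E_S(i)$ is the sum, over all partitions of $S$, of the product of $-W_i^\top\theta_T$ over the blocks $T$. Summing over unordered partitions into $m$ blocks is the same as summing over ordered partitions with weight $1/m!$. By induction, $e_1^\top\theta_S$ is the sum of $h_\tau(\varphi)$ over all $\tau\in\mathcal T_{|S|}$ and all bijections $\varphi$ onto $S$. Hence

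$$
\widehat\beta=\sum_{S\ne\emptyset}\frac{q_{|S|}}{(Q)_{|S|}}\,e_1^\top\theta_S.
$$

The recursion takes $O(3^Qnd)$ arithmetic operations. The choice of $c_*$ in Section A.5 ensures $3^Q\le n^{1/2}$, so the total is $O(n^{3/2}d)$.
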